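# Maximal order of constant-coefficient frozen-derivative methods for scalar equations and separable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations that use one derivative and $s$ function values per step, and combine the Newton corrections with constant coefficients. For general systems their one-step local order is at most $s+1$. For real scalar equations with a simple zero we show that the maximal order is $rs/2+O_r(\sqrt s)$ for functions of Hölder smoothness $r\ge2$, and $s^{2-o(1)}$ for smooth functions. The nearly quadratic order also holds, uniformly in the dimension, for smooth systems that are separable in an unknown orthonormal basis. On that class no deterministic method using the same information has uniform order above $s^2+1$.

**Mathematics Subject Classification (2020):** 65H05, 65H10, 65Y20.

**Keywords:** Local convergence, frozen derivative, maximal order, Hölder condition, separable system.

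## 1. Introduction

Let $F$ be a Fréchet differentiable map between real Banach spaces, and let $x^*$ be a solution of
$$F(x)=0\tag{1.1}$$
at which $F'$ is invertible. Using hypotheses on $F'$ alone, Argyros, Kansal and Kanwar [1] obtained a convergence ball for the family
$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\\ z_n=y_n-\beta^{-1}F'(x_n)^{-1}F(y_n),\\ x_{n+1}=z_n-F'(x_n)^{-1}\big((2-\beta^{-1}-\beta)F(y_n)+\beta F(z_n)\big)\end{cases}\tag{1.2}$$
studied in [7]. Its order is four, as is that of three chord steps. The member $\beta=1/5$, which goes back to [2], is reported to have order five. The proofs of these orders use derivatives that do not occur in the method. This raises two questions. How much order can be gained merely by choosing constants? How much smoothness does the gain really need?

We call a *scheme with $s$ stages* any iteration $x_{n+1}=\Phi_F(x_n)$ of the form
$$x^{(0)}=x,\qquad x^{(i)}=x-F'(x)^{-1}\sum_{j<i}\beta_{ij}F(x^{(j)})\quad(1\le i\le s),\qquad \Phi_F(x)=x^{(s)},\tag{1.3}$$
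with real constants $\beta_{ij}$. Throughout, $s\ge2$. The scheme has *order $p$* on a class if $\|\Phi_F(x)-x^*\|=O(\|x-x^*\|^p)$ for each $F$ in the class. The chord scheme, $\beta_{ij}=1$, has order $s+1$ when $F'$ is Lipschitz [11, 12].

As a first example, take $F(v,w)=(v,(1+v)w)$ on $\mathbb R^2$. For every $\beta$, one step of (1.2) maps $(t,t)$ to $(0,t^4/(1+t)^3)$. So the fifth order fails for general systems, and in fact no scheme exceeds order $s+1$ on this map (Example 4.3). For scalar equations the fifth order is correct. We show that it is the first instance of a much larger gain.

For $r>0$, let $\mathcal H^r$ be the class of real functions whose derivative of order $\nu=\lceil r\rceil-1$ is locally Hölder continuous with exponent $r-\nu$. Thus $\mathcal H^2$ means a Lipschitz first derivative. Let $P_r(s)$ be the supremum of the orders of schemes with $s$ stages on scalar functions in $\mathcal H^r$ with a simple zero. Define $P_\infty(s)$ likewise for $C^\infty$. We prove that, for every $r\ge2$ and $\eta>0$,
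$$\frac{rs}2-C_r\sqrt s\ \le\ P_r(s)\ \le\ s+1+(r-2)\Big\lfloor\frac{s-1}2\Big\rfloor,\tag{1.4}$$
$$c_\eta s^{2-\eta}\ \le\ P_\infty(s)\ \le\ \frac{s^2+3}2,\tag{1.5}$$
with $c_\eta>0$. The best order per function value is therefore asymptotically half the smoothness, and for smooth functions it is unbounded.

With unrestricted arithmetic, the same information gives order $2^s$ for one equation [8]. This is optimal by Colbrook's proof of the Kung–Traub conjecture [6], and Castro Marín [5] proves the same upper bound for systems. The methods of [8] multiply and divide function values, so they cannot be run coordinate by coordinate in an unknown basis. The schemes (1.3) can. We show that on systems separable in an unknown basis the exponent $2$ in (1.5) is optimal among all deterministic methods with this information, for order measured uniformly over the class.

A gap between scalar and vector order is also known for Runge–Kutta methods [4]. To our knowledge, no schemes (1.3) of superlinear order were known. Our constructions borrow the idea of squaring the defect of an approximate inverse from Schulz [10] and Ulm [13]. The difficulty here is that a scheme cannot multiply two numbers that it has computed. Every product has to be extracted from the unknown nonlinearity of $F$.

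Section 2 constructs the schemes, Section 3 proves the barriers, and Section 4 contains examples.

## 2. Local convergence

We first fix some notation. Given $x$, put
$$u=-F'(x)^{-1}F(x),\qquad N(h)=h-u-F'(x)^{-1}F(x+h).$$
Then $N(0)=0$, $N'(0)=0$, and $h^*=x^*-x$ satisfies $h^*=u+N(h^*)$. Write $h_i=x^{(i)}-x$. Since $F'(x)^{-1}F(x^{(j)})=h_j-u-N(h_j)$, induction shows that the schemes (1.3) are exactly the recursions
$$h_i=\theta_iu+\sum_{1\le j<i}\alpha_{ij}N(h_j),\qquad 1\le i\le s,\tag{2.1}$$
with constant $\theta_i,\alpha_{ij}$. They use $s-1$ values of $N$.

In this section $F=f$ is scalar and $\varepsilon=|x-x^*|$. Suppose that, within distance $1/\Lambda$ of $x^*$, we have $|f'|\ge1/\Lambda$, and that the derivatives and the Hölder constant defining $\mathcal H^r$ are bounded by $\Lambda$. All estimates in powers of $\varepsilon$ below hold for $\varepsilon\le\delta$, with $\delta$ and the constants depending only on the scheme, $r$ and $\Lambda$. An estimate $|\Phi_f(x)-x^*|\le C\varepsilon^p$ of this kind is called *uniform order $p$*. For $p>1$ it gives convergence on the ball of radius $\min\{\delta,(2C)^{-1/(p-1)}\}$ about $x^*$.

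We use three kinds of quantities.

* A *computed number* is a fixed linear combination of $u$ and of values of $N$ at earlier computed numbers. It is $O(\varepsilon)$. The *cost* of a computation is the number of new values of $N$ it uses.
* A *multiplier* is an expression built from constants and slopes $N'(z)$, with $z$ computed, by sums and products. Its *length* is the number of occurrences of slopes.
* A *curvature of size $n$* is a sum $\kappa=\sum_{l=1}^nw_lN''(z_l)$, with constant $w_l$ and computed $z_l$.

Multipliers and curvatures are $O(1)$. A scheme does not know their values, but it can apply them approximately, as the next two lemmas show.

**Lemma 2.1.** *Let $g\in\mathcal H^t$ near $0$, let $z,y=O(\varepsilon)$, and put $G(\theta)=g(z+\theta y)$. Let $\Pi$ be the polynomial of degree less than $\lceil t\rceil$ that interpolates $G$ at $0,1,\dots,\lceil t\rceil-1$. Then*
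$$G^{(i)}(\theta)-\Pi^{(i)}(\theta)=O(|y|^t)$$
*for bounded $\theta$ and integers $0\le i<t$. For smooth $g$ this holds for all $i$.*

*Proof.* The estimate holds with $\Pi$ replaced by the Taylor polynomial $T$ of $G$ of degree $\lceil t\rceil-1$. The polynomial $\Pi-T$ interpolates $G-T$, so its coefficients are $O(|y|^t)$. For $i\ge t$ and smooth $g$, we have $\Pi^{(i)}=0$ and $G^{(i)}=O(|y|^i)$. $\square$

**Lemma 2.2.** *Let $N\in\mathcal H^t$ with $t\ge2$, and let $y,y'$ be computed.*

*(a) For a multiplier $M$ of length $c$, one can compute $My+O(|y|^t)$ at cost at most $c\lceil t\rceil$. For $t=2$ the cost is at most $c$, once $N$ is known at the points occurring in $M$.*

*(b) Suppose that $t>2$ or that $N$ is smooth. If $y,y'=O(\varepsilon^b)$ and $\kappa$ has size $n$, one can compute $\kappa yy'+O(\varepsilon^{bt})$ at cost at most $2n\lceil t\rceil$.*

*Proof.* For $M=N'(z)$, use Lemma 2.1 with $i=1$. When $t=2$ the formula is $N(z+y)-N(z)$. Sums of multipliers are treated termwise. The factors of a product are applied in succession, and each intermediate result is $O(|y|)$. This proves (a).

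For (b), use $i=2$ and the identity $4yy'=(y+y')^2-(y-y')^2$. $\square$

**Lemma 2.3.** *Let $N\in\mathcal H^2$, let $R$ be a multiplier of length $c$, let $z=O(\varepsilon)$, and put $e=1-(1-N'(z))R$. After an initial cost $c$, any computed $h$ can be replaced, at cost $c+1$, by a computed $h^+$ with*
$$|h^+-h^*|=O\big((|e|+|z-h^*|+|h-h^*|)\,|h-h^*|\big).$$

*Proof.* Put $d=h^*-h$. One value of $N$ gives
$$\rho=u+N(h)-h=(1-N'(z))d+O\big((|z-h^*|+|d|)|d|\big).$$
Compute $h^+=h+R\rho+O(\rho^2)$ by Lemma 2.2(a). Then $h^*-h^+=ed+O\big((|z-h^*|+|d|)|d|\big)$. $\square$

We can now prove the lower bound in (1.4).

**Theorem 2.4.** *For every $r\ge2$ there is a constant $C_r$ such that, for every $s$, some scheme with $s$ stages has uniform order at least $rs/2-C_r\sqrt s$ on scalar functions in $\mathcal H^r$.*

*Proof.* We have $u-h^*=O(\varepsilon^2)$, and each chord step $h\mapsto u+N(h)$ multiplies the error by $O(\varepsilon)$. This gives order $s+1$ and settles $r=2$.

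Let $r>2$, and let $m$ be a power of two. By chord steps, compute $z=h^*+O(\varepsilon^{mr/2})$ at cost $O_r(m)$. Put $\lambda=N'(z)=O(\varepsilon)$ and $\omega=1-\lambda$. Lemma 2.1, applied to $N''\in\mathcal H^{r-2}$, gives a curvature $\kappa$ of size $O_r(1)$ with
$$\lambda=z\int_0^1N''(\theta z)\,d\theta=\kappa z+O(\varepsilon^{r-1}).$$

For $a=1,2,4,\dots,m$ we compute numbers $y_a$ such that
$$y_a=O(\varepsilon^a),\qquad \lambda^a-\omega\kappa y_a=O(\varepsilon^{ar/2}).\tag{2.2}$$
Applying the multiplier $1+\lambda+\dots+\lambda^{\lceil r\rceil}$ to $z$ gives $y_1=z/\omega+O(\varepsilon^r)$. This satisfies (2.2), because $r-1\ge r/2$. Given $y_a$, Lemma 2.2 with $t=r$ yields
$$y_{2a}=2\lambda^ay_a-\omega\kappa y_a^2+O(\varepsilon^{ar})$$
at cost $O_r(a)$. Then $y_{2a}=O(\varepsilon^{2a})$ and
$$\lambda^{2a}-\omega\kappa y_{2a}=(\lambda^a-\omega\kappa y_a)^2+O(\varepsilon^{ar})=O(\varepsilon^{ar}).$$
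This proves (2.2), at total cost $O_r(m)$.

Now apply Lemma 2.1 to $N'\in\mathcal H^{r-1}$, with $i=1$, at each point of $\kappa$. We obtain a multiplier $\mu$ of length $O_r(1)$ with $\mu=\kappa y_m+O(\varepsilon^{m(r-1)})$. Put
$$R=1+\lambda+\dots+\lambda^{m-1}+\mu.$$
By Horner's rule, $R$ has length $m+O_r(1)$. Moreover,
$$1-\omega R=\lambda^m-\omega\mu=O(\varepsilon^{mr/2}).$$

Starting from $h=z$, apply Lemma 2.3 $J$ times. The error becomes $O(\varepsilon^{(J+1)mr/2})$. The total cost is at most $Cm+J(m+C)$, where $C$ depends only on $r$. For large $s$, choose $\sqrt s\le m<2\sqrt s$ and $J=\lfloor(s-1-Cm)/(m+C)\rfloor$. Then $(J+1)m\ge s-O_r(\sqrt s)$. The remaining values of $s$ are covered by enlarging $C_r$. $\square$

For smooth $f$ we would like to take $r$ comparable to $s$, but the difference formulas in this proof then become too expensive. We therefore split $\kappa y$ into pieces, so that a curvature with many points is always paired with a very small number, for which short formulas suffice. From time to time we move the largest pieces into the multiplier.

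Fix an integer $L\ge1$. Let $B\ge2$ be a power of two, and put $k=B^L$. For costs, lengths and sizes, $A\preceq A'$ means $A\le C(\log 2k)^CA'$, with $C$ independent of $B$. In the following lemmas, the constants $C$ in the conclusions depend on those in the hypotheses. We take $f$ smooth; only $2k+2$ derivatives will be used.

Fix a computed $z$, and put $\lambda=N'(z)$ and $\omega=1-\lambda$. A *defect* is a multiplier of the form $e=1-\omega R$, with $R$ a multiplier. Its length is denoted by $\ell(e)$. The identities
$$e^2=1-\omega R(1+e),\qquad e^3=1-\omega R\big(1+e(1+e)\big)$$
show that $e^2$ and $e^3$ are defects, of lengths $2\ell(e)$ and $3\ell(e)$.

Let $a\ge1$, and let $n\le k$ be a power of two. An *expansion of type $(a,n)$* is a sum $S=\sum_{i=1}^T\kappa_iy_i$ with $T\preceq1$, whose terms have *levels* $n\le n_1\le\dots\le n_T<k$. The levels are powers of two, and
$$\kappa_i\text{ is a curvature of size}\preceq n_i,\qquad y_i\text{ is computed},\qquad y_i=O(\varepsilon^{an_i}).$$
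A defect *has type $(a,n)$* if $e=\omega S+O(\varepsilon^{ak})$ for such an expansion. In particular, a defect of type $(a,k)$ is $O(\varepsilon^{ak})$.

Suppose that $e$ has type $(a,n)$, and that $y=O(\varepsilon^{am})$ is computed, where $n\le m<k$. Each of the products
$$\omega y,\qquad ey,\qquad \kappa_iy_iy\quad(n_i\le m)\tag{2.3}$$
can be computed with error $O(\varepsilon^{2ak})$ at cost $\preceq k+k\ell(e)/n$. This follows from Lemma 2.2 with $t=2k$, $2k/n$ and $2k/n_i$, respectively. The results are again $O(\varepsilon^{am})$, so these operations can be composed.

**Lemma 2.5.** *If $e$ has type $(a,n)$, then an expansion showing that $e^2$ has type $(2a,n)$ can be obtained at cost $\preceq k+k\ell(e)/n$. It has the same curvatures and levels.*

*Proof.* Put $E_i=e-\omega\sum_{j\le i}\kappa_jy_j$. Then $E_T=O(\varepsilon^{ak})$. Summing backwards shows that $E_{i-1}$ and $E_i$ are $O(\varepsilon^{an_i})$. Telescoping gives
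$$e^2=E_T^2+\omega\sum_{i=1}^T\kappa_i\,(E_{i-1}+E_i)y_i.$$
Here $E_T^2=O(\varepsilon^{2ak})$. The number $(E_{i-1}+E_i)y_i$ is $O(\varepsilon^{2an_i})$, and the operations (2.3) compute it with error $O(\varepsilon^{2ak})$. $\square$

**Lemma 2.6.** *Let $n\le n'\le k$ be powers of two, and let $y=O(\varepsilon^{an})$ be computed. Let $g(v)=\sum_lw_lN(z_l+v)$ have $\preceq n$ terms, with constant $w_l$ and computed $z_l$. Let $\mu=\sum_jd_jg'(jy)$ be a finite sum, with constant $d_j$ and $\sum_jd_j=0$. Suppose that*
$$\mu=Ky+O(\varepsilon^{an'}),$$
*where $K=0$ or $K=g''(0)$. Then, at cost $\preceq k$, one obtains an expansion $S$ of type $(a,n')$ with*
$$\mu^2=(Ky)^2+S+O(\varepsilon^{ak}).$$

*Proof.* We have $\mu=y\sum_jd_j\int_0^jg''(\theta y)\,d\theta$. For each power of two $m$ with $n'<m\le k$, apply Lemma 2.1 to $g''$ with $t=m/n$. This gives a fixed linear combination $K_m$ of the values $g''(jy)$, $0\le j<m/n$, with
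$$\mu=K_my+O(\varepsilon^{am}).$$
Put $K_{n'}=K$. Each $K_m$ is a curvature of size $\preceq m$. Summing over powers of two, we get
$$\mu^2-(Ky)^2=\sum_{n'\le m<k}(K_{2m}+K_m)\cdot(K_{2m}-K_m)y^2+O(\varepsilon^{ak}).$$

The number $(K_{2m}-K_m)y^2$ is $O(\varepsilon^{am})$. It is a fixed linear combination of second derivatives of $\theta\mapsto g(\theta y)$. By Lemma 2.1 with $t=k/n$, it can be computed with error $O(\varepsilon^{ak})$ from $k/n$ values of $g$, at cost $\preceq k$. We assign this term the level $m$. $\square$

**Lemma 2.7.** *Let $e$ have type $(a,n)$, and suppose that $n'=Bn\le k$. At cost $\preceq Bk+k\ell(e)/n$ one obtains a defect $e'$ of type $(a,n')$, together with its expansion, such that $\ell(e')\preceq\ell(e)+n'$.*

*Proof.* Write $e=\omega(P+Q)+O(\varepsilon^{ak})$, where $P$ collects the terms of level less than $n'$. We first approximate $P^3$ by a short multiplier.

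The cube $P^3$ is a fixed linear combination of the products
$$\kappa_i\kappa_jy_j\cdot(\kappa_ly_ly_i),\qquad i\le j\le l,\quad n_l<n'.$$
Compute $y'=\kappa_ly_ly_i+O(\varepsilon^{ak})$ by Lemma 2.2(b), with $b=an_i$ and $t=k/n_i$. The cost is $\preceq n_lk/n_i\le Bk$. Also $y'=O(\varepsilon^{an_j})$, since $n_l\ge n_j$. Now use the identity
$$16\,\kappa_i\kappa_jy_jy'=\sum_{\sigma,\tau=\pm1}\sigma\tau\big((\kappa_i+\sigma\kappa_j)(y_j+\tau y')\big)^2.$$
It shows that, up to $O(\varepsilon^{ak})$, $P^3$ is a fixed linear combination of $\preceq1$ squares $(\kappa y)^2$. In each square, for some level $n_j<n'$, the curvature $\kappa$ has size $\preceq n_j$ and $y=O(\varepsilon^{an_j})$ is computed.

For one such square, write $\kappa=g''(0)$ with $g$ as in Lemma 2.6. Apply Lemma 2.1 to $g'$, with one derivative and $t=n'/n_j\ge2$. This gives a multiplier
$$\mu=\sum_{0\le q<t}d_qg'(qy)=\kappa y+O(\varepsilon^{an'}),\qquad\sum_qd_q=0,$$
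of length $\preceq n'$. Replace each square $(\kappa y)^2$ by the corresponding $\mu^2$, and call the resulting multiplier $M$. Its length is $\preceq n'$. Lemma 2.6, used with $n_j$ in place of $n$, gives at cost $\preceq k$ an expansion $S'$ of type $(a,n')$ with
$$M=P^3+S'+O(\varepsilon^{ak}).$$

Put $e'=e^3-\omega^3M$. If $e^3=1-\omega R_3$, then $e'=1-\omega(R_3+\omega^2M)$. So $e'$ is a defect of the required length. Factoring $e^3-\omega^3P^3$, we find
$$e'=\omega\big[(e^2+\omega Pe+\omega^2P^2)Q-\omega^2S'\big]+O(\varepsilon^{ak}).$$
Every level in $P$ is smaller than every level in $Q$. The operations (2.3) therefore let us multiply each computed number in $Q$ by $e^2+\omega Pe+\omega^2P^2$, and each one in $S'$ by $-\omega^2$. Up to $O(\varepsilon^{ak})$, this turns the bracket into an expansion of type $(a,n')$, within the stated cost. $\square$

**Theorem 2.8.** *For every $\eta>0$ there is $c_\eta>0$ such that, for every $s$, some scheme with $s$ stages has uniform order at least $c_\eta s^{2-\eta}$ on scalar functions in $\mathcal H^r$. Here $r$ is finite and depends on the scheme. In particular, $P_\infty(s)\ge c_\eta s^{2-\eta}$.*

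*Proof.* We start with the defect $\lambda^2=1-\omega(1+\lambda)$. Apply Lemma 2.6 with
$$g=N,\quad y=z,\quad \mu=N'(z)-N'(0)=\lambda,\quad K=0,\quad a=n=n'=1.$$
It gives $\lambda^2=\sum\kappa_iy_i+O(\varepsilon^k)$, with an expansion of type $(1,1)$.

Replace each $y_i$ by a computed approximation to
$$\sum_{0\le j<k}\lambda^jy_i=y_i/\omega+O(\varepsilon^k).$$
Since $\lambda^{j-1}y_i=O(\varepsilon^j)$, the next term is obtained with error $O(\varepsilon^k)$ from Lemma 2.2(a) with $t=\lceil k/j\rceil$. The sum thus costs $O(k\log k)$. Hence $\lambda^2$ has type $(1,1)$, at total cost $\preceq k$.

Suppose that $0\le j<L$, and that we have a defect of type $(B^j,B^j)$ and length $\preceq B^j$. Apply Lemma 2.5 $\log_2B$ times. This gives a defect of type $(B^{j+1},B^j)$ and length $\preceq B^{j+1}$. Lemma 2.7 then gives one of type $(B^{j+1},B^{j+1})$ and length $\preceq B^{j+1}$. The whole round costs $\preceq Bk$.

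Lemma 2.5 changes neither the number of terms nor the sizes of the curvatures, and it exactly doubles the length. Lemma 2.7 is used only $L$ times. So all constants implicit in $\preceq$ depend only on $L$. After $L$ rounds we have a multiplier $R$ of length $\preceq k$ with
$$1-(1-N'(z))R=O(\varepsilon^{k^2}).$$

By Lemma 2.3 with $h=z$, we can therefore replace any computed $z$, at cost $\preceq Bk$, by a computed $z^+$ with
$$|z^+-h^*|=O\big(|z-h^*|^2+\varepsilon^{k^2}\big).$$
Start from $z=u$ and repeat the whole construction $2\log_2k$ times. The final error is $O(\varepsilon^{k^2})$. The number of stages is $\preceq k^{1+1/L}$, hence at most $C_Lk^{1+2/L}$.

Choose $L$ so that $2/(1+2/L)\ge2-\eta$. Consecutive admissible values of $k$ have ratio $2^L$, and idle stages can be added to any scheme. This proves the claim for all large $s$. For the remaining $s$, use the chord scheme and decrease $c_\eta$. $\square$

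## 3. Order barriers

We first prove the upper bounds in (1.4) and (1.5). As in [3, 6], hard examples at different scales are combined into a single function.

**Theorem 3.1.** *Consider any scheme with $s$ stages, applied to scalar functions with a simple zero.*

*(a) For $r\ge2$, its order on $\mathcal H^r$ is at most $s+1+(r-2)\lfloor(s-1)/2\rfloor$.*

*(b) Its order on polynomials of degree at most $s+1$ is at most $(s^2+3)/2$.*

*Proof.* We may assume $\theta_s=1$ in (2.1), since otherwise the order on $f(x)=x$ is one.

**(a)** Choose $\psi\in C_c^\infty(\mathbb R)$ that equals $(v-\theta)^2-(v-1)^2$ for $v$ near each $\theta\in\{0,\theta_1,\dots,\theta_s\}$. In particular, $\psi=0$ near $1$. Let $\gamma\in(0,1)$, to be chosen below. For small $u>0$, put
$$\xi=\gamma u^{r-2},\qquad a=1+\xi,\qquad N_u(h)=h^2+\xi(h-u)^2+\xi u^2\psi(h/u).$$
For each of the above $\theta$, and for $|v|/u$ small,
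$$N_u(\theta u+v)=\theta^2u^2+2\theta uv+av^2.\tag{3.1}$$
In particular, $N_u(0)=N_u'(0)=0$. So the scheme applied to $\varphi(h)=h-u-N_u(h)$, starting at $0$, is the recursion (2.1) with $N=N_u$.

Put $\lambda=2u$ and $\tau=au^2$. By (3.1), $h_i=\theta_iu+u^2V_i(\lambda,\tau)$, where the polynomials $V_i$ are defined by
$$V_i=\sum_{1\le j<i}\alpha_{ij}\big(\theta_j^2+\theta_j\lambda V_j+\tau V_j^2\big).$$
The function $\varphi$ has the zero $h^*=u+u^2V^*(\lambda,\tau)$, where $V^*$ is the analytic solution of $V=1+\lambda V+\tau V^2$ near $\lambda=\tau=0$. Thus $h_s-h^*=u^2\Delta$, with $\Delta=V_s-V^*$.

We have $V_1=0$, and inductively $V_i(\lambda,0)$ has degree at most $i-2$. Since $V^*(\lambda,0)=1/(1-\lambda)$, the series $\Delta$ contains the monomial $-\lambda^{s-1}$. Give $\lambda$ weight one, and give $\tau$ and $\zeta=\tau-\lambda^2/4$ weight two. The change of variables $(\lambda,\tau)\mapsto(\lambda,\zeta)$ is invertible and preserves weights. So, if we write
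$$\Delta=\sum d_{ij}\lambda^i\zeta^j,$$
then $d_{ij}\ne0$ for some pair with $i+2j=s-1$. Consequently
$$q:=2+\min\{i+rj:\ d_{ij}\ne0\}\le s+1+(r-2)\lfloor(s-1)/2\rfloor.$$
Along our family, $\zeta=\gamma u^r$. The coefficient of $u^{q-2}$ in $\Delta$ is therefore a nonzero polynomial in $\gamma$. Fix a $\gamma$ at which it does not vanish. Then $|h_s-h^*|\asymp u^q$.

We now move the zero to the origin. Put $\sigma=\varphi'(h^*)=1+O(u)$ and
$$f_u(x)=a\sigma^{-2}\varphi(h^*+\sigma x/a),\qquad x_u=-ah^*/\sigma.$$
Since $\psi(h/u)$ vanishes near $h^*$, we have
$$f_u(x)=x-x^2+g_u(x),\qquad g_u(x)=-a\sigma^{-2}\gamma u^r\,\psi\big((h^*+\sigma x/a)/u\big).$$
Here $g_u$ is supported in $A_u=\{c_1u\le|x|\le c_2u\}$ for fixed $c_1,c_2>0$, and $g_u^{(j)}=O(u^{r-j})$ for every $j$. Schemes commute with affine changes of the variable, and are unaffected by scaling the function. Hence
$$|x_u|\asymp u,\qquad|\Phi_{f_u}(x_u)|\asymp u^q.\tag{3.2}$$

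Choose $u_1>u_2>\cdots$ tending to zero so fast that the sets $A_{u_n}$ are disjoint, and that no point used in computing $\Phi_{f_{u_n}}(x_{u_n})$ lies in $A_{u_m}$ for $m\ne n$. This is possible because there are finitely many such points, all of size $O(u_n)$. Put
$$f(x)=x-x^2+\sum_ng_{u_n}(x).$$
The summands have disjoint supports and bounded $\mathcal H^r$ norms, and their derivatives of order less than $r$ tend uniformly to zero. So $f\in\mathcal H^r$, $f(0)=0$ and $f'(0)=1$. Also $\Phi_f(x_{u_n})=\Phi_{f_{u_n}}(x_{u_n})$. By (3.2), the order on $f$ is at most $q$.

**(b)** Take $r=s+1$ above. Then $q$ is an integer, $q\le(s^2+3)/2$, and the derivatives of $f_u$ up to order $s+1$ are uniformly bounded on $[-1,1]$.

Let $\tilde f_u$ be the Hermite interpolant of $f_u$ at the $s+2$ points $0,x_u,x_u,x^{(1)},\dots,x^{(s-1)}$, counted with multiplicity. It has degree at most $s+1$, and its coefficients are bounded, by Newton's interpolation formula. Moreover $\tilde f_u(0)=0$, $\tilde f_u'(0)\to1$, and $\Phi_{\tilde f_u}(x_u)=\Phi_{f_u}(x_u)$.

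Suppose that the scheme had order greater than $q$ on these polynomials and on all others of degree at most $s+1$ with a simple zero at $0$. For such $f$, the function $\Phi_f(x)$ is jointly analytic in the coefficients of $f$ and in $x$ near $0$. It would thus be $O(|x|^{q+1})$ uniformly on compact sets of such polynomials. This contradicts (3.2). $\square$

Next we remove the restriction to schemes. Let $\mathcal S(r,\Lambda)$ be the class of systems
$$F(x)=Q^{T}\mathbf f(Qx),\qquad\mathbf f(v)=(f_1(v_1),\dots,f_d(v_d)),$$
on Euclidean spaces $\mathbb R^d$ of any dimension. Here $Q$ is orthogonal, $f_i\in C^\infty(\mathbb R)$, $f_i'\ge1/\Lambda$, and $|f_i^{(j)}|\le\Lambda$ for $1\le j\le r$.

Consider deterministic methods without memory that receive $F(x)$, $F'(x)$ and $s-1$ further values of $F$. The further points and the output $\Phi_F(x)$ may be chosen adaptively by arbitrary rules. Neither $Q$ nor the $f_i$ are given to the method. We say that it has *uniform order $p$ on separable systems* if, for some $r$ and every $\Lambda$, there are $C,\delta>0$ such that
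$$\|\Phi_F(x)-x^*\|\le C\|x-x^*\|^p\qquad\text{for all }F\in\mathcal S(r,\Lambda)\text{ and }\|x-x^*\|\le\delta.$$

**Theorem 3.2.** *The schemes of Theorem 2.8 have uniform order at least $c_\eta s^{2-\eta}$ on separable systems. No method of the kind just described has uniform order greater than $s^2+1$ on separable systems.*

*Proof.* A scheme acts separately on each coordinate of $Qx$. The first claim follows from Theorem 2.8 and the inequality $\sum|v_i|^{2p}\le(\sum v_i^2)^p$, valid for $p\ge1$.

For the second claim, start at $x=0$ and let $u>0$ be small. Divide $[u/4,u/2]$ into $2^s$ equal intervals $J$. For each $J$, choose a smooth function $\chi_J$, equal to $0$ to the left of $J$ and to $1$ to its right, with $\chi_J^{(j)}=O(u^{-j})$. Let
$$\Gamma=\{ju^s:\ 1\le j\le(s+1)2^s\}.$$
For each pair $(\lambda,J)$ with $\lambda\in\Gamma$, introduce an *active* coordinate with function
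$$h-u-N(h),\qquad N(h)=\lambda h\chi_J(h).$$
Its zero is $h^*=u/(1-\lambda)$. The derivatives of $N$ of orders $1,\dots,s+1$ are bounded independently of $u$. Add $2s$ *passive* coordinates with function $h$. This defines $\mathbf f$, in a dimension that depends only on $s$. For every $Q$ we have $F'(0)=I$ and $\|x^*\|=O(u)$.

*Choice of $Q$.* We use the rotation argument of Nemirovsky and Yudin [9], and define $Q$ gradually as an isometry on the span of the queries and answers so far. For a new query, or for the output, send its component orthogonal to this span to a passive direction orthogonal to the current image. Such a direction exists because the image has dimension at most $2s-1$. For a new value of $\mathbf f$, give its component orthogonal to the image a preimage of the same length orthogonal to the span. At the end, extend $Q$ to an orthogonal matrix.

In the coordinates $Qx$, the active part of each query, and of the output, is then a linear combination of the active parts of the earlier values of $\mathbf f$. So all active coordinates obey (2.1) with the same coefficients, which may depend on $u$.

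*The error.* For $\pi\in\{0,1\}^{s-1}$, let $H_i^\pi(\lambda)$ be the result of (2.1) with $N(h_j)$ replaced by $\pi_j\lambda h_j$. It is a polynomial of degree less than $i$, and it depends only on $\pi_1,\dots,\pi_{i-1}$.

For fixed $\lambda$ there are fewer than $2^s$ numbers $H_i^\pi(\lambda)$ with $i<s$. So some $J$ has none of them in its interior. By induction on $i$, in the coordinate $(\lambda,J)$ we have $h_i=H_i^\pi(\lambda)$ for all $i\le s$ and a single $\pi$. By the pigeonhole principle, the same $\pi$ occurs for $s+1$ values $\lambda_0,\dots,\lambda_s\in\Gamma$.

The divided difference of $u/(1-\lambda)-H_s^\pi(\lambda)$ at these points equals $u/\prod_j(1-\lambda_j)\ge u$. The points are at least $u^s$ apart, so
$$\|\Phi_F(0)-x^*\|\ge\max_j\Big|\frac u{1-\lambda_j}-H_s^\pi(\lambda_j)\Big|\ge\frac{u^{s^2+1}}{s+1}.\tag{3.3}$$

*Smoothing.* It remains to bound the derivatives of every order without changing the data or the zero. Fix a small $b_0>0$ that depends only on $s$. In each active coordinate, choose $b\in\{b_02^{-j}:1\le j\le s\}$ so that no query satisfies $b<|h_i|<2b$.

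Let $\Pi$ be the Hermite interpolant of $N$ at $0,0,h^*$ and the queries in $[-b,b]$. There are at most $s+2$ points, so the coefficients of $\Pi$ are bounded in terms of $s$. Take a smooth function $\phi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and replace $N$ by
$$\tilde N(h)=\phi(h/b)\Pi(h)+(1-\phi(h/b))N(h).$$
For small $u$, the function $N$ is linear on $h\ge b$ and on $h\le-b$. Hence each derivative of $\tilde N$ is bounded independently of $u$. Since $\Pi(0)=\Pi'(0)=0$, we also have $|\tilde N'|\le C_s(b_0+\lambda)\le1/2$.

For every $r$, the modified systems therefore lie in one class $\mathcal S(r,\Lambda)$. They give the same answers and have the same zeros as before. Letting $u\to0$ in (3.3) proves $p\le s^2+1$. $\square$

**Remark 3.3.**

1. Theorem 3.1 gives $P_2(s)=s+1$. Under a Lipschitz condition on the first derivative alone, no choice of constants improves on the chord scheme. More generally, order $p$ on $\mathcal H^r$ requires $r\ge2(p-2)/(s-1)$. Hypotheses on derivatives that do not occur in the method are thus necessary for any order above $s+1$.

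2. The schemes of Section 2 have rational coefficients. Their analysis assumes exact arithmetic, and we have not estimated how their error constants and radii depend on $s$.

3. The barriers concern the order of one step, as defined in the introduction. Individual orbits may converge faster.

4. We do not know whether $P_\infty(s)\ge cs^2$ for some $c>0$.

## 4. Examples

In the first two examples $f$ is scalar, and we write $w=N(u)$, $\lambda=N'(u)$ and $c=N''(u)/2$. Let $f\in\mathcal H^r$ with $2<r\le3$. Taylor expansion at $0$ gives
$$4cw-\lambda^2=O(\varepsilon^r).\tag{4.1}$$
Since $N(u+v)=w+\lambda v+cv^2+O(|v|^r)$, we also have
$$h^*=u+w+\lambda w+(\lambda^2w+cw^2)+(\lambda^3w+3\lambda cw^2)+O(\varepsilon^{2r}).\tag{4.2}$$

**Example 4.1.** For $\beta=1/5$, method (1.2) reads
$$h_3=u+\tfrac45w+\tfrac15N(u+5w)=u+w+\lambda w+5cw^2+O(\varepsilon^{2r}).$$
By (4.1) and (4.2),
$$h_3-h^*=w(4cw-\lambda^2)+O(\varepsilon^5+\varepsilon^{2r})=O(\varepsilon^{r+2}).$$
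This matches Theorem 3.1. Together with $P_2(3)=4$, it gives $P_r(3)=r+2$ for $2\le r\le3$. The fifth order holds for scalar functions with a Lipschitz second derivative, and on no class $\mathcal H^r$ with $r<3$.

**Example 4.2.** Let $r=3$. Using four values of $f$, compute
$$z=u+3w,\qquad D=\tfrac13\big(N(z)-w\big),\qquad h=u+N(u+2w+D)-D.$$
Then $D=\lambda w+3cw^2+O(\varepsilon^6)$, and (4.1) and (4.2) give
$$h-h^*=\lambda w(4cw-\lambda^2)+O(\varepsilon^6)=O(\varepsilon^6).$$
Now repeat the step
$$\rho=u+N(h)-h,\qquad h\leftarrow h+\rho+N(z+\rho)-N(z).$$
We have $N'(z)=\lambda+6cw+O(\varepsilon^3)$ and $N'(h^*)=\lambda+2cw+O(\varepsilon^3)$. Hence
$$1-(1-N'(h^*))(1+N'(z))=\lambda^2-4cw+O(\varepsilon^3)=O(\varepsilon^3).$$
By Lemma 2.3, applied at the point $h^*$ with $R=1+N'(z)$, each repetition gains three orders for two values of $f$. So $4,6,8,\dots$ function values give orders $6,9,12,\dots$, where the chord scheme gives $5,7,9,\dots$. By Theorem 3.1 these schemes are exactly optimal on $\mathcal H^3$:
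$$P_3(s)=3s/2\qquad\text{for every even }s.$$
The case $s=2$ is the chord scheme.

**Example 4.3.** We return to the map $F(v,w)=(v,(1+v)w)$ of the introduction, with $x=(t,t)$. Put $\lambda=t/(1+t)$. Then $u=(-t,-\lambda)$ and
$$N(v,w)=\big(0,\,-vw/(1+t)\big).$$
In any scheme, the first component of $h_i$ is $-\theta_it$. So $N$ multiplies the second component of $h_i$ by $\theta_i\lambda$. The second component of $h_s-h^*$ is therefore
$$\lambda\Big(\frac1{1-\lambda}-H(\lambda)\Big),$$
where $H$ is a fixed polynomial of degree at most $s-1$. For small $t$ its modulus is at least a positive multiple of $|t|^{s+1}$. Thus no scheme has order above $s+1$ on this quadratic system, and the first claim of Theorem 3.2 does not extend to general systems. For (1.2), $H=1+\lambda+\lambda^2$ for every $\beta$.
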